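# A Short Proof of Bayesian Consistency for the Semiparametric Long Memory Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grazian (2024) estimates the long memory parameter through a regression whose errors follow a kernel stick-breaking mixture, and states that the posterior is consistent for both the coefficients and the error density. We give a short, self-contained proof. The Kullback–Leibler property follows from Fatou's lemma and an explicit arrangement of sticks at a single knot. No tests for the regression coefficients are needed, because a variance bound makes them weakly continuous functions of the law of the data. The true density need not be continuous, and the oscillation condition used in the original proof is weakened to finite entropy. An example shows that this last condition cannot be dropped.

*Keywords:* posterior consistency, kernel stick-breaking process, Kullback–Leibler support, log-periodogram

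## 1. Introduction

A stationary time series has long memory when its autocovariances are not absolutely summable. The usual models have a spectral density that behaves like a power of the frequency near zero. The memory parameter $d$ can then be estimated by regressing the log-periodogram on the log-frequency (Geweke and Porter-Hudak, 1983; Robinson, 1995).

The errors of this regression are skewed. Grazian (2024) gives them a nonparametric prior: an infinite mixture of centred densities, with weights depending on the frequency. Treating the pairs of responses and frequencies as independent and identically distributed, that paper states two results. Its Theorem 1 places the true model in the Kullback–Leibler (KL) support of the prior. Its Theorem 2, the main result, gives almost sure consistency once the prior is constrained to have bounded error variance.

Here we prove both results in the same sampling model, using only textbook measure theory and probability. No mixture approximation theorem or testing theorem is assumed.

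One hypothesis needs comment. The original statements list Assumptions 1–4 of that paper, but their proof also invokes its Assumption 5. We use only a weaker consequence of Assumption 5, and we show that both statements are false under Assumptions 1–4 alone.

Section 2 reviews the earlier arguments. Section 3 gives the model and the theorems, Section 4 examines the assumptions, and Section 5 concludes. The proofs are in the Supplementary Material.

## 2. Bayesian methods for regression with unknown error density

Schwartz (1965) shows that KL support implies consistency in the weak topology. Amewou-Atisso et al. (2003) extend this approach to regression coefficients under symmetric errors. Pelenis (2014) allows covariate-dependent errors restricted only to have mean zero; that model and its consistency theory are the closest predecessors of Grazian (2024). Support and consistency for covariate-dependent stick-breaking mixtures are studied by Pati, Dunson and Tokdar (2013) and Norets and Pelenis (2014).

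The proof in Grazian (2024) has three parts:

1. It cites the theorem of Norets (2010) on KL approximation by finite mixtures with smooth covariate-dependent weights.
2. It passes to stick-breaking weights through a proposition of Norets and Pelenis (2014).
3. It splits the alternatives for the coefficients into quadrants and builds a Chebyshev test on each. These tests are made exponentially consistent, and further tests are added for the error density.

We replace the first part by an $L^1$ approximation and the second by a direct computation. Schwartz's weak consistency argument and one uniform integrability step replace the third. The construction also preserves the zero mean and the variance bound. Both are needed for the constrained prior, and the original argument does not check them.

Several ideas are borrowed:

- Norets (2010) partitions the covariate space, sharpens weights into indicators, and adds a normal component to control the tails.
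- Nguyen (2026, Theorem 4.2) uses such a component to obtain KL approximation of continuous, positive, unconditional densities with finite entropy and variance. Lemma 4.17 there derives finite entropy from an oscillation condition.
- Repeating a block of short sticks is the device of Norets and Pelenis (2014).
- Splitting a centred law into centred two-point laws is classical in Skorokhod embedding (Kallenberg, 2002, Chapter 14). It also underlies the two-component kernels of Pelenis (2014).
- Upgrading weak consistency by comparing topologies on the model is a known strategy; see Bariletto and Walker (2026, Proposition 2) for a Hellinger version.

We have not seen the single-knot construction or the example of Section 4 elsewhere.

## 3. Methods

Let $\Lambda\subset(0,\infty)$ be compact, for instance an interval or a finite set of Fourier frequencies. Write $x=(1,-\log\lambda)^\top$ and $\beta=(c,d)^\top$. The observations $(y_j,\lambda_j)$, $j=1,\dots,m$, are independent with law $F_0$, and

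$$
y=x^\top\beta_0+u .
$$

The frequency $\lambda$ has law $\nu$ on $\Lambda$, and $u$ has conditional density $f_0(u|\lambda)$. Expectation under $F_0$ is denoted by $\mathbb E_0$.

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. For $\theta=(\pi,\mu,\sigma_1,\sigma_2)\in(0,1)\times\mathbb R\times(0,\infty)^2$, put

$$
b(u;\theta)=\pi\,\phi_{\sigma_1}(u-\mu)+(1-\pi)\,\phi_{\sigma_2}\Big(u+\frac{\pi\mu}{1-\pi}\Big),\qquad s(\theta)=\int u^2b(u;\theta)\,du .
$$

This density has mean zero. The model gives $y$ the conditional density $f(y-x^\top\beta\,|\lambda)$, where

$$
f(u|\lambda)=\sum_{h\ge1}p_h(\lambda)\,b(u;\theta_h),\qquad p_h(\lambda)=V_hw(\lambda,\psi_h)\prod_{\ell<h}\{1-V_\ell w(\lambda,\psi_\ell)\},
$$

and $w(\lambda,\psi)=\exp\{-(\lambda-\psi)^2/\xi^2\}$.

Under the prior $\Pi$, the following are independent:

- the coefficients $\beta$, with $\beta_0$ in their support;
- the bandwidth $\xi>0$, with $\Pi(\xi<\delta)>0$ for all $\delta>0$;
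- the knots $\psi_h$, each with support $\Lambda$;
- the sticks $V_h\sim\mathrm{Be}(a_h,b_h)$, such that the weights sum to one;
- the atoms $\theta_h\sim G$, where $G$ has full support.

This includes the normal, uniform and inverse gamma choices of Grazian (2024), with any prior of full support for the proportion $\pi$. Hyperpriors are handled by conditioning on the hyperparameters.

For a nonnegative function $g(u|\lambda)$, let $v(g)=\sup_{\lambda}\int u^2g(u|\lambda)\,du$. The constrained prior is

$$
\Pi_L=\Pi(\,\cdot\mid v(f)<L).
$$

Whenever we use $\Pi_L$, we require the variance series to converge:

$$
\sum_h\bar p_h\,s(\theta_h)<\infty\quad\Pi\text{-a.s.},\qquad\text{where }\bar p_h=\sup_\lambda p_h(\lambda). \tag{1}
$$

With common beta parameters, as in the implementation of Grazian (2024), this is no restriction. Section 4 shows that (1) then holds whenever the conditioning event has positive probability.

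### 3.1. Consistency properties

Define

$$
d_{KL}=\mathbb E_0\log\frac{f_0(y-x^\top\beta_0|\lambda)}{f(y-x^\top\beta|\lambda)} .
$$

For $\delta,\rho>0$ and a bounded continuous function $g$ on $\mathbb R\times\Lambda$, let

$$
W=\Big\{(f,\beta):\ \Big|\iint g\,(f-f_0)\,du\,d\nu\Big|<\delta,\ \ \|\beta-\beta_0\|<\rho\Big\}.
$$

**Assumptions:**

- **A1.** $\mathbb E_0[u|\lambda]=0$ almost surely, and $\mathbb E_0u^2<\infty$.
- **A2.** $\mathbb E_0\log^+f_0(u|\lambda)<\infty$.

**Theorem 1.** *Assume A1 and A2, and let $\varepsilon>0$. Then $\Pi(d_{KL}<\varepsilon)>0$. If also (1) holds and $\mathbb E_0[u^2|\lambda]\le L<\infty$ almost surely, then*

$$
\Pi\big(d_{KL}<\varepsilon,\ v(f)<L\big)>0 .
$$

In particular, $\Pi_L$ is well defined and keeps the true model in its KL support.

**Theorem 2.** *Assume A1, A2, (1) and $\mathrm{Var}(\lambda)>0$. Let $L<\infty$ satisfy $\mathbb E_0[u^2|\lambda]\le L$ almost surely. Then, for every $W$,*

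$$
\Pi_L(W^C\mid y_1,\lambda_1,\dots,y_m,\lambda_m)\to0\qquad F_0^\infty\text{-almost surely}.
$$

*More generally, under A1 and $\mathrm{Var}(\lambda)>0$, the conclusion holds for any prior on pairs $(f,\beta)$, with $f(\cdot|\lambda)$ centred and $v(f)\le L$, that gives positive mass to $\{d_{KL}<\varepsilon\}$ for every $\varepsilon>0$.*

The second statement covers any other way of imposing the variance constraint that retains the KL property.

## 4. Role of the assumptions

**Comparison with the original hypotheses.** Assumption 1 of Grazian (2024) is the conditional mean restriction. Assumption 3 asks that the logarithm of the mixture kernel be $F_0$-integrable, which for normal components means $\mathbb E_0y^2<\infty$. Together they give A1. Assumption 2, continuity of $f_0$, is not needed.

Assumption 5 asks that the logarithm of the ratio between the true density and its infimum over a $\delta$-neighbourhood be integrable. The infimum of a density over an interval of length $2\delta$ is at most $1/(2\delta)$. That logarithm is therefore at least $\log^+(2\delta f_0)$, and A2 follows.

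**The size of $L$.** The original theorem assumes finite conditional second moments (Assumption 4) and takes $L$ to be large. Our condition on $L$ is the weakest possible. If it fails, there are $T<\infty$ and a continuous $\chi\ge0$ such that $g=\min(u^2,T)\chi(\lambda)$ satisfies $\mathbb E_0g>L\int\chi\,d\nu$. Every $f$ with $v(f)\le L$ has $\iint gf\,du\,d\nu\le L\int\chi\,d\nu$. Hence some $W$ has prior mass zero.

**Condition (1).** Given $\xi$, let $\kappa>0$ be the minimum of $w$ on $\Lambda^2$. Then

$$
\kappa V_h\prod_{\ell<h}(1-V_\ell)\ \le\ p_h(\lambda)\ \le\ V_h\prod_{\ell<h}(1-\kappa V_\ell).
$$

The upper bounds sum to at most $1/\kappa$. So (1) holds for arbitrary $(a_h,b_h)$ if $\mathbb E_Gs<\infty$.

If $\inf_h\mathbb EV_h>0$, the upper bounds decay geometrically by the strong law. It then suffices that $\mathbb E_G\log^+s<\infty$, since Borel–Cantelli gives $\log^+s(\theta_h)=o(h)$. This covers every normal-inverse gamma base measure with a beta prior on $\pi$.

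Conversely, suppose the $V_h$ share one beta law. The lower bounds eventually exceed $e^{-Ch}$ for a constant $C$. If $\mathbb E_G\log^+s=\infty$, then $s(\theta_h)>e^{Ch}$ infinitely often, so $v(f)=\infty$ almost surely. Thus $\Pi(v(f)<L)>0$ implies (1).

**Assumption A2.** This assumption cannot be omitted.

**Proposition 3.** *There are a normal-inverse gamma prior as in Section 3, satisfying (1), and a law $F_0$ with the following properties. The density $f_0$ is positive and jointly continuous, A1 holds with $\beta_0=0$, $\mathrm{Var}(\lambda)>0$, and $v(f_0)<6$. Nevertheless $\Pi(d_{KL}<\infty)=0$, and for every $L\ge6$,*

$$
\Pi_L(|d|\le1/4\mid\text{data})\to0
$$

*in probability along a sequence of sample sizes.*

The example satisfies Assumptions 1–4 of Grazian (2024), with $\lambda$ having a density on an interval. We do not settle whether A2 can be removed from Theorem 2 when $\Lambda$ is finite. Proposition 3 plays no part in the proofs of the theorems.

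## 5. Conclusion

Consistency in this model rests on three facts. A Gaussian lower bound turns almost everywhere approximation into KL approximation. Sticks repeated at one knot exhaust the available mass up to a chosen distance and leave it almost untouched beyond. Under a variance bound, weak convergence of the law of the data forces convergence of the coefficients.

As in Grazian (2024), the results concern independent pairs $(y_j,\lambda_j)$. The dependence between the periodogram ordinates of an observed series is a separate problem.

---

## SUPPLEMENTARY MATERIAL

### Proof of Theorem 1

We prove both assertions together, taking $L=\infty$ for the first. For a positive function $g(u|\lambda)$ with $\int g\,du\le1$, write $D(g)=\mathbb E_0\log(f_0/g)$. We use the following fact three times:

$$
g_k\to g\ \ F_0\text{-a.s.}\quad\text{and}\quad g_k\ge e^{-C(1+u^2)}\ \text{ for all }k\quad\Longrightarrow\quad\limsup_kD(g_k)\le D(g). \tag{2}
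$$

This is Fatou's lemma, because $\log(f_0/g_k)\le\log^+f_0+C(1+u^2)$ and the right side is integrable by A1 and A2.

**Step 1. A piecewise constant approximation.** Let $\lambda_*=\min\Lambda$. Take $0=r_0<r_1<\dots<r_I$, with $r_I>\operatorname{diam}\Lambda$ and $\nu\{\lambda_*+r_i\}=0$ for $i\ge1$. These numbers cut $\Lambda$ into cells

$$
B_i=\{\lambda\in\Lambda:\ r_{i-1}\le\lambda-\lambda_*<r_i\}.
$$

A *step mixture* is a function $q(u|\lambda)=\sum_i\mathbb I_{B_i}(\lambda)q_i(u)$ in which each $q_i$ is a finite mixture of densities $b(\cdot;\theta)$. We claim that some step mixture has

$$
D(q)<\varepsilon,\qquad v(q)<L. \tag{3}
$$

Let $\bar f_i$ be the density of $u$ given $\lambda\in B_i$; on a null cell, use the marginal density of $u$. As the mesh tends to zero, $\sum_i\mathbb I_{B_i}\bar f_i\to f_0$ in $L^1(du\times\nu)$. Indeed, averaging over cells is an $L^1$ contraction, and convergence is clear for continuous functions with compact support.

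Fix a cell and $\sigma>0$, and let $U\sim\bar f_i$. Let $U'$ be the conditional expectation of $U$ given a finite partition of $\mathbb R$, chosen so that $\mathbb E|U-U'|\le\sigma^2$. Then $U'$ takes finitely many values, has mean zero, and satisfies $\mathbb EU'^2\le L$. Its law $P$ is a finite mixture of centred laws on at most two points:

$$
P=P\{0\}\,\delta_0+\sum_{a>0>z}\frac{P\{a\}P\{z\}}{\mathbb E\max(U',0)}\big(|z|\,\delta_a+a\,\delta_z\big).
$$

Convolving such a law with $\phi_\sigma$ gives a density $b(\cdot;\theta)$. So $P*\phi_\sigma$ is a finite mixture of these densities, with second moment at most $L+\sigma^2$. Since $\|\phi_\sigma'\|_1\le1/\sigma$,

$$
\|P*\phi_\sigma-\bar f_i\|_1\le\sigma+\|\bar f_i*\phi_\sigma-\bar f_i\|_1\to0\qquad(\sigma\to0).
$$

We thus obtain step mixtures $g_k\to f_0$ in $L^1$, with $v(g_k)\le L+o(1)$. Pass to a subsequence that converges almost everywhere. Fix $0<\sigma_0^2<L$, and $\alpha\in(0,1)$ with $-\log(1-\alpha)<\varepsilon$. By (2),

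$$
\limsup_kD\big((1-\alpha)g_k+\alpha\phi_{\sigma_0}\big)\le D\big((1-\alpha)f_0+\alpha\phi_{\sigma_0}\big)\le-\log(1-\alpha).
$$

Hence $q=(1-\alpha)g_k+\alpha\phi_{\sigma_0}$ satisfies (3) for large $k$.

**Step 2. Sticks at a single knot.** Write $q_i=\sum_\ell\omega_{i\ell}\,b(\cdot;\theta_{i\ell})$, with positive weights summing to one. Let $\xi\le1/2$ and put every knot at $\lambda_*$. A *block of type $i$* is the finite list of sticks $V=\xi\omega_{i\ell}$ with atoms $\theta_{i\ell}$. Lay down $N_1$ blocks of type 1, then $N_2$ blocks of type 2, and so on, where

$$
N_i=\big\lceil\xi^{-1}e^{r_i^2/\xi^2}\big\rceil .
$$

Let $H$ be the total number of sticks, and let $g_\xi=\sum_{h\le H}p_h\,b(\cdot;\theta_h)$. Let $\gamma_i(\lambda)$ be the total weight of the blocks of type $i$, so that $\sum_i\gamma_i\le1$.

(Grazian (2024) also writes $p_1=V_1$. If the first stick is to carry no kernel, place an extra stick $V_1=0$ in front. Nothing else changes.)

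Put $t=\xi\,w(\lambda,\lambda_*)\le\xi$. Of the mass reaching a block of type $i$, stick $\ell$ takes the fraction

$$
t\omega_{i\ell}\prod_{\ell'<\ell}(1-t\omega_{i\ell'})\ \in\ \big[(1-\xi)\,t\omega_{i\ell},\ t\omega_{i\ell}\big].
$$

Its share of the weight of the block therefore lies between $(1-\xi)\omega_{i\ell}$ and $\omega_{i\ell}/(1-\xi)$. Summing over blocks gives

$$
(1-\xi)\sum_i\gamma_iq_i\ \le\ g_\xi\ \le\ (1-\xi)^{-1}\sum_i\gamma_iq_i . \tag{4}
$$

Each block takes a fraction between $t/2$ and $t$ of the mass reaching it. The $N_i$ blocks of type $i$ together therefore let through a fraction between $1-N_it$ and $e^{-N_it/2}$. As $\xi\to0$,

$$
N_it=\exp\Big\{\frac{r_i^2-(\lambda-\lambda_*)^2}{\xi^2}\Big\}+O(\xi)\ \longrightarrow\ \begin{cases}0,&\lambda-\lambda_*>r_i,\\ \infty,&\lambda-\lambda_*<r_i.\end{cases}
$$

At $\nu$-almost every $\lambda\in B_i$, the earlier types thus take no mass in the limit, and type $i$ takes all of it. So $\gamma_i\to\mathbb I_{B_i}$ almost everywhere. Moreover $N_It\to\infty$ uniformly on $\Lambda$, so $\sum_i\gamma_i\ge1/2$ everywhere for small $\xi$.

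By (4), $g_\xi\to q$ almost surely, and for small $\xi$,

$$
g_\xi\ge\tfrac14\min_iq_i\ge e^{-C(1+u^2)},\qquad v(g_\xi)\le\frac{v(q)}{1-\xi}.
$$

By (2) and (3), all sufficiently small $\xi$ give $D(g_\xi)<\varepsilon$ and $v(g_\xi)<L$. Fix such a $\xi$ in the support of its prior.

**Step 3. Positive prior mass.** Together with $\beta=\beta_0$, Step 2 specifies a point $\zeta^*$ in the support of the finite-dimensional parameter $\zeta=(\beta,\xi,(V_h,\psi_h,\theta_h)_{h\le H})$. Put

$$
g_\zeta(u|\lambda)=\sum_{h\le H}p_h(\lambda)\,b\big(u-x^\top(\beta-\beta_0);\theta_h\big).
$$

This function is continuous in $\zeta$. Near $\zeta^*$, and uniformly on the compact set $\Lambda$, its weights sum to at least $1/4$, its locations are bounded, and its scales are bounded away from zero and infinity. Hence it has a common lower bound $e^{-C(1+u^2)}$.

By (2) and continuity, there are a neighbourhood $O$ of $\zeta^*$ and $L'<L$ such that

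$$
D(g_\zeta)<\varepsilon,\qquad\sup_\lambda\sum_{h\le H}p_h(\lambda)s(\theta_h)\le L'\qquad(\zeta\in O).
$$

The remaining components only increase the density, so $d_{KL}\le D(g_\zeta)<\varepsilon$ on $\{\zeta\in O\}$. This event has positive probability, which proves the first assertion.

For the second, condition on all parameters except $(\theta_h)_{h>H}$. By (1), $\sum_{h>H}\bar p_hs(\theta_h)$ is then an almost surely convergent series of independent nonnegative terms. A sufficiently remote tail is below $(L-L')/2$ with positive probability. Independently, the finitely many earlier terms have sum below $(L-L')/2$ with positive probability, because $G$ has full support. When both events occur and $\zeta\in O$, we have $v(f)<L$. ∎

### Proof of Theorem 2

By Theorem 1, it suffices to prove the general statement. Call the prior $\tilde\Pi$. Let $F$ denote the law of $(y,\lambda)$ under $(f,\beta)$, with $\lambda\sim\nu$.

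**Step 1. There is a weak neighbourhood $\mathcal N$ of $F_0$ such that $F\in\mathcal N$ implies $(f,\beta)\in W$.**

Suppose not. The weak topology is metrizable, so there are $(f_k,\beta_k)\notin W$, with $f_k$ centred and $v(f_k)\le L$, such that $F_k\to F_0$ weakly. Put $\tau_k=1/(1+\|\beta_k\|)$, and pass to a subsequence with $\tau_k\to\tau\in[0,1]$.

Under $F_k$, the vectors $\tau_kxy$ have uniformly bounded second moments, because $x$ is bounded, $\|\tau_k\beta_k\|\le1$ and $v(f_k)\le L$. They converge in law to $\tau xy$ under $F_0$, so their means converge. With $\Sigma=\int xx^\top d\nu$, this says

$$
\tau_k\Sigma\beta_k\to\tau\Sigma\beta_0 .
$$

Since $\mathrm{Var}(\lambda)>0$, the matrix $\Sigma$ is invertible, and $\tau_k\beta_k\to\tau\beta_0$. Taking norms gives $1-\tau=\tau\|\beta_0\|$. Hence $\tau>0$ and $\beta_k\to\beta_0$.

By Slutsky's lemma, the law of $(y-x^\top\beta_k,\lambda)$ under $F_k$ converges to that of $(u,\lambda)$ under $F_0$. Thus $(f_k,\beta_k)\in W$ eventually, a contradiction.

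**Step 2. The posterior mass of $\{F\notin\mathcal N\}$ tends to zero almost surely.**

This is the weak consistency theorem of Schwartz (1965). We include its standard proof (see Ghosh and Ramamoorthi, 2003, Section 4.4). Let $R_m$ be the likelihood ratio of $F$ to $F_0$ for $m$ observations. Jensen's inequality for $\tilde\Pi(\cdot\mid d_{KL}<\varepsilon)$ and the strong law give, for every $\varepsilon>0$,

$$
\liminf_m\frac1m\log\int R_m\,d\tilde\Pi\ge-\varepsilon\quad\text{a.s.} \tag{5}
$$

The set $\{F\notin\mathcal N\}$ is covered by finitely many sets

$$
A=\Big\{\int\varphi\,dF\ge\mathbb E_0\varphi+2a\Big\},\qquad|\varphi|\le1,\quad a>0.
$$

Let $E_m$ be the event that the sample mean of $\varphi$ is at most $\mathbb E_0\varphi+a$. Almost surely, $E_m$ holds for all large $m$. By Fubini's theorem and Hoeffding's inequality,

$$
\mathbb E_0\Big[\mathbb I_{E_m}\int_AR_m\,d\tilde\Pi\Big]\le\sup_AF^m(E_m)\le e^{-ma^2/2}.
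$$

By Markov's inequality and Borel–Cantelli, $\int_AR_m\,d\tilde\Pi\le e^{-ma^2/4}$ eventually, almost surely. Taking $\varepsilon<a^2/4$ in (5) shows that the posterior mass of $A$ tends to zero. ∎

### Proof of Proposition 3

Take $\Lambda=[1,e]$, with $z=\log\lambda$ uniform on $[0,1]$. Let $c$ be normal, $d$ uniform on $(-1,1/2)$, $\xi$ inverse gamma, the knots uniform, and $V_h\sim\mathrm{Be}(1,1)$. Under $G$, let $\pi$ be uniform, $\mu$ standard normal, and $\sigma_1^{-2},\sigma_2^{-2}$ standard exponential, all independent. Condition (1) holds by Section 4.

Let $Z(A)$ be the integral of the likelihood over $A$ with respect to $\Pi$. For every $L\ge6$,

$$
\Pi_L(|d|\le1/4\mid\text{data})\le T_m:=\frac{Z(|d|\le1/4)}{Z(v(f)<6)} .
$$

**Step 1. One narrow ridge.** Fix $k$, $\alpha\in(0,1)$, and a bounded conditional density $g$ with $v(g)<\infty$. Draw $m$ observations from

$$
\alpha\,\phi_{1/m}(y-k-z/2)+(1-\alpha)\,g(y|\lambda).
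$$

We show that $T_m\to0$ in probability. Constants $C$ may change from line to line, but do not depend on $m$.

Let $S$ index the observations from the first component, and let $N=|S|$. With probability tending to one:

1. $N\ge\alpha m/2$ and $\sum_{j\notin S}y_j^2\le Cm$;
2. $|y_j-k-z_j/2|\le m^{-1/2}$ for all $j\in S$;
3. every interval of length $m^{-1/4}$ contains at most $2m^{3/4}$ of the $z_j$.

The third property holds because the empirical distribution function of the $z_j$ has uniform error $O_P(m^{-1/2})$. We work on these events.

*Denominator.* The event $\{V_1\ge1/2,\ \xi\ge1,\ \sum_{h>1}\bar p_hs(\theta_h)<1\}$ has positive prior probability, by the last paragraph of the proof of Theorem 1. Intersect it with the independent event

$$
\|\beta-(k,-\tfrac12)^\top\|\le m^{-1/2},\quad|\mu_1|\le m^{-1/2},\quad\pi_1\in[\tfrac13,\tfrac23],\quad\sigma_{11}^{-2}\in[m,m+1],\quad\sigma_{21}^{-2}\in[1,2],
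$$

where $\theta_1=(\pi_1,\mu_1,\sigma_{11},\sigma_{21})$. The intersection has prior mass at least $e^{-Cm}$ and lies in $\{v(f)<6\}$. On it, the likelihood of observation $j$ is at least $\sqrt m/C$ for $j\in S$, and at least $e^{-C(1+y_j^2)}$ otherwise. Hence

$$
Z(v(f)<6)\ge e^{-Cm}m^{N/2}.
$$

*Numerator.* Condition on $S$, all the $z_j$, and $(y_j)_{j\in S}$. Integrating out each remaining $y_j$ contributes a factor of at most $\sup g$.

Expand the likelihood of the observations in $S$ over their allocations to normal components. The allocation weights sum to one and do not involve the scales. Fix all parameters except the scales, with $|d|\le1/4$. A component that receives $r\ge1$ observations, whose residuals have total squared distance $Q$ from its location, contributes at most

$$
\mathbb E\big[\sigma^{-r}e^{-Q/(2\sigma^2)}\big]\le\min\big\{\Gamma(1+r/2),\,(r/Q)^{r/2}\big\}.
$$

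If $r<4m^{3/4}$, the first bound is at most $r^{r/2}\le(2m^{3/8})^r$.

Suppose $r\ge4m^{3/4}$. By property 2, the residuals are within $m^{-1/2}$ of an affine function of $z_j$ with slope $d+1/2\ge1/4$. By property 3, at least half of them lie at distance at least $m^{-1/4}/8-m^{-1/2}$ from the location. Thus $Q\ge rm^{-1/2}/C$ for large $m$, and the second bound is at most $(Cm^{1/4})^r$.

The scales are independent, so the conditional expectation of $Z(|d|\le1/4)$ is at most $e^{Cm}m^{3N/8}$. By Markov's inequality, with probability tending to one,

$$
T_m\le e^{Cm}m^{-N/8}\le e^{Cm}m^{-\alpha m/16}\to0 .
$$

**Step 2. Infinitely many ridges.** For integers $1=m_0<m_1<\cdots$, set $\alpha_k=2^{-k-2}/m_{k-1}$ and

$$
f_0(y|\lambda)=\Big(1-2\sum_{k\ge1}\alpha_k\Big)\phi_1(y)+\sum_{k\ge1}\alpha_k\big\{\phi_{1/m_k}(y-k-z/2)+\phi_1(y+k+z/2)\big\}.
$$

This density is positive and centred, and

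$$
v(f_0)\le1+\sum_k2^{-k-1}(k+\tfrac12)^2<6.
$$

It is jointly continuous, because on any bounded set the $k$th term is eventually at most $2\alpha_k$.

Let $f^{(k)}$ be the density obtained by stopping both sums at $k$. It has the form treated in Step 1, with $\alpha=\alpha_k$ and $g$ not depending on $m_k$. Choose $m_k$ inductively so that $T_{m_k}>1/k$ has probability at most $1/k$ under $f^{(k)}$.

Samples of size $m_k$ from $f^{(k)}$ and from $f_0$ are at total variation distance at most $2m_k\sum_{\ell>k}\alpha_\ell\le2^{-k-1}$. Therefore $T_{m_k}\to0$ in probability under $F_0$, which is the claimed inconsistency.

Finally, Theorem 2 now shows that $f_0$ violates A2. The model density is at most $\sum_hp_h(\lambda)(\sigma_{1h}^{-1}+\sigma_{2h}^{-1})$, whose prior mean is at most 2. Hence $\mathbb E_0\log^+f(y-x^\top\beta|\lambda)<\infty$ for $\Pi$-almost every parameter. Since $\log^+f_0\le\log^+(f_0/f)+\log^+f$, it follows that $d_{KL}=\infty$ almost surely. ∎
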